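# A Short Stability Proof for Teleoperation of Multiple Robots under Scheduling Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liu, He, Yin, Johansson and Zhang gave stability criteria, in terms of linear matrix inequalities (LMIs), for a master robot coupled to several slaves through a sampled and delayed network under the Round-Robin (RR) and Try-Once-Discard (TOD) protocols. This paper derives both criteria from one weighted energy estimate, with no Lyapunov–Krasovskii functional, reset system or Barbalat argument. The setting is theirs: standard manipulator properties, bounded sampling intervals and delays, in-order delivery, and proportional plus damping control. The master subtracts the formation offsets, as their proofs require. The TOD case rests on a lemma showing that its transmission error, measured in the norm used by the scheduler, obeys the same finite-window bound as the RR error. As a by-product, the RR criterion also certifies TOD when the scheduler weights are taken from the RR LMIs.

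## I. Introduction

Bilateral teleoperation lets an operator move a remote robot and feel the forces acting on it [2]. When several slaves share one network, their positions are sampled, delayed and sent one at a time. Li *et al.* [1] studied this configuration under proportional plus damping (P+d) control. Their main results, Theorem 5 for RR and Theorem 8 for TOD, assert synchronization in free motion and under $\mathcal L_2$ forces, bounded velocities under $\mathcal L_\infty$ forces, and force tracking in steady state.

For delayed P+d control without scheduling, Nuño *et al.* [3] integrate the mechanical energy, bound the delay terms, and apply Barbalat's lemma. A strict Lyapunov function for delay-free networks appears in [4]. Input-to-state stability with delays is obtained in [5] for a different controller.

The TOD protocol is due to Walsh, Ye and Bushnell [6]. Liu, Fridman and Hetel [7] treated it under large delays by means of a reset system and a discontinuous Lyapunov–Krasovskii functional; see also [8]. This method is used in [1] and in the recent work [9]. The TOD proof in [1] thus involves a functional with six parts and an analysis of its jumps. For both protocols, convergence is then argued through third derivatives of the positions and two applications of Barbalat's lemma.

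This paper gives a shorter route. The TOD error is shown to be controlled by the motion of the slaves over the last $N$ transmissions, where $N$ is the number of slaves. Hence both protocols satisfy the same power inequality. A single integration of that inequality covers zero, bounded and square-integrable forces together.

Several ingredients have earlier sources. The energy and the LMIs are those of [1], and integrating in place of building a functional follows [3]. Adding a small position–momentum cross term to the energy is classical [10], [4]. Choosing its coefficient according to the size of the solution is a known device for dissipative equations; compare [11]. The closest precedents of the TOD lemma are [6], where TOD and static scheduling receive the same worst-case error bound under a uniform bound on error growth, and [7, Sec. 4], where the two protocols receive common conditions for two nodes. The proof of the lemma uses the best $j$-term approximation error, familiar from sparse approximation [12].

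Section II describes the system. Section III contains the controller, the theorems and their proofs. Section IV compares the resulting sampling bounds, and Section V concludes.

**Notations.** For $R>0$, write $|x|_R^2=x^TRx$. Dropping the index of a slave vector means stacking, as in $q_s=\mathrm{col}(q_{s1},\dots,q_{sN})$. For matrices it means the block diagonal, as in $R_s=\mathrm{diag}(R_{si})$ and $Q=\mathrm{diag}(Q_i)$. Positive definite matrices are symmetric, and $*$ marks a block determined by symmetry. The letter $c$ denotes positive constants that depend only on the system data and the LMI matrices. Differential relations hold almost everywhere.

## II. Problem Formulation and Preliminaries

A master and $N\ge2$ slaves, each with $n$ joints, obey

$$M_j(q_j)\ddot q_j+C_j(q_j,\dot q_j)\dot q_j+g_j(q_j)=f_j+\tau_j,\qquad j=m,s1,\dots,sN. \tag{1}$$

Here $g_j$ is gravity, $\tau_j$ is the control, and the external force $f_j$ is locally square integrable. The coefficients are smooth and have the following properties.

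- **P1.** $M_j$ is symmetric and $c^{-1}I\le M_j\le cI$.
- **P2.** $\dot M_j-2C_j$ is skew symmetric, that is, $\dot M_j=C_j+C_j^T$.
- **P3.** $|C_j(q_j,x)y|\le c|x||y|$.

The further property P4 of [1], a bound on $\dot C_j$, is not needed.

Positions are sampled at instants $0=s_0<s_1<\cdots$ tending to infinity. The samples taken at $s_k$ arrive at $t_k=s_k+T_k$.

**Assumption 1.** For all $k$, $\;s_{k+1}-s_k\le MATI$, $\;0\le T_k\le MAD$, and $t_k\le t_{k+1}$.

Put $h_M=MATI+MAD$ and $h_S=N\cdot MATI+MAD$. For $t\in[t_k,t_{k+1})$ and $k\ge N$,

$$t-s_k\le h_M,\qquad t-s_{k-N+1}\le h_S\le Nh_M. \tag{2}$$

The formation is specified by constant offsets $\gamma_i$ with $\sum_i\gamma_i=0$. Set $\check q_{si}=q_{si}-\gamma_i$ and $e_i=q_m-\check q_{si}$, and let $\bar q_s$ and $\bar f_s$ be the averages over the slaves. The objectives are $e_i\to0$, which gives $q_m-\bar q_s\to0$, and $f_m=-\bar f_s$ in steady state.

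## III. Controller Design and Stability Analysis

At $s_k$ one slave, with index $i_k^*$, transmits. The stored positions are $\hat q_{si}(s_k)=q_{si}(s_k)$ for $i=i_k^*$, and $\hat q_{si}(s_k)=\hat q_{si}(s_{k-1})$ otherwise. The initial stored values are arbitrary. With gains $K_i^p,K_i^d>0$, the controls on $[t_k,t_{k+1})$ are

$$\begin{aligned}
\tau_m&=g_m-\frac1N\sum_{i=1}^N\big[K_i^p\big(q_m-\hat q_{si}(s_k)+\gamma_i\big)+K_i^d\dot q_m\big],\\
\tau_{si}&=g_{si}-K_i^p\big(\check q_{si}-q_m(s_k)\big)-K_i^d\dot q_{si}.
\end{aligned}\tag{3}$$

Between updates, each robot is tied to a fixed point by a spring and a damper, so its own energy grows at a rate of at most $c|f_j|^2$. Solutions therefore exist for all time. It suffices to study them for $t\ge a:=t_N+h_S$.

**Remark 2.** The master law printed in [1] omits $\gamma_i$, although the proofs there include it. The printed law amounts to (3) with the constant $b=\frac1N\sum_iK_i^p\gamma_i$ added to $f_m$. The two laws coincide when $b=0$, for instance for equal gains, and Claim 2 below holds for both. If $b\ne0$, the other claims fail for the printed law. Indeed, synchronization to rest in free motion would give both $M_m\dot q_m\to0$ and $\frac{d}{dt}(M_m\dot q_m)\to b$, and a steady state has $f_m+\bar f_s=-b$.

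For $t\in[t_k,t_{k+1})$, define the transmission errors

$$w_m=q_m(t)-q_m(s_k),\qquad w_{si}=q_{si}(t)-\hat q_{si}(s_k).$$

Stack the system by setting

$$\begin{gathered}
q=\mathrm{col}(q_m,\check q_s),\qquad v=\dot q,\qquad f=\mathrm{col}(Nf_m,f_s),\\
M=\mathrm{diag}(NM_m,M_s),\qquad C=\mathrm{diag}(NC_m,C_s),\\
D=\mathrm{diag}\Big(\sum_iK_i^d,K_1^d,\dots,K_N^d\Big),\qquad
u=\mathrm{col}\Big(\sum_iK_i^pw_{si},K_1^pw_m,\dots,K_N^pw_m\Big).
\end{gathered}$$

Let $K$ be the symmetric matrix with $q^TKq=\sum_i|e_i|^2_{K_i^p}$, so that $Kq=\mathrm{col}(\sum_iK_i^pe_i,-K_1^pe_1,\dots,-K_N^pe_N)$. The closed loop is

$$M\dot v+Cv+Dv+Kq=f-u. \tag{4}$$

By P1, the energy $E=v^TMv+q^TKq$ lies between constant multiples of $|v|^2+\sum_i|e_i|^2$. By P2,

$$\dot E=2v^Tf-2v^T(Dv+u). \tag{5}$$

### A. RR protocol

Under RR, each slave transmits once in any $N$ consecutive instants $s_k$ with $k\ge1$. Define

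$$\Pi_i(h)=\begin{bmatrix}
-2K_i^d+h_MR_m&0&0&-K_i^p\\
*&-2K_i^d+hR_{si}&-K_i^p&0\\
*&*&-h_M^{-1}R_m&0\\
*&*&*&-h^{-1}R_{si}
\end{bmatrix}.$$

**Theorem 3** ([1, Theorem 5]). *Consider (1) and (3) under P1–P3, Assumption 1 and the RR protocol. Suppose that there are $R_m,R_{si}>0$ with $\Pi_i(h_S)<0$ for all $i$. Then the following claims hold.*

1. *If $f=0$, then positions, velocities, accelerations and controls are bounded. The velocities and the errors $e_i,w_m,w_{si}$ tend to zero exponentially, at a rate that may depend on the initial data.*
2. *If $f\in\mathcal L_\infty$, then the velocities and the errors $e_i,w_m,w_{si}$ are bounded.*
3. *If $f\in\mathcal L_2$, then the velocities, the errors $e_i,w_m,w_{si}$ and the feedback torques $\tau_j-g_j$ are bounded and tend to zero.*
4. *In steady state, $f_m=-\bar f_s$. Precisely, if $v=0$ on $[t',t'']$ with $t'\ge t_N$, then this equality holds almost everywhere on $[t'+h_S,t'']$.*

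*Proof.* **Step 1: the power inequality.** By (2), $w_m$ is the increment of $q_m$ over a subinterval of $[t-h_M,t]$. Likewise, $w_{si}$ is the increment of $q_{si}$ over a subinterval of $[t-h_S,t]$. The Cauchy–Schwarz inequality gives, for $t\ge a$,

$$|w_m|_{R_m}^2\le h_M\int_{t-h_M}^t|\dot q_m|_{R_m}^2,\qquad
|w_s|_{R_s}^2\le h_S\int_{t-h_S}^t|\dot q_s|_{R_s}^2. \tag{6}$$

Put $\phi_M=Nh_M|\dot q_m|_{R_m}^2$ and $\phi_S=h_S|\dot q_s|_{R_s}^2$. For $j\in\{M,S\}$, write $\bar\phi_j(t)=h_j^{-1}\int_{t-h_j}^t\phi_j$ for the moving average. With $\chi_i=\mathrm{col}(\dot q_m,\dot q_{si},w_m,w_{si})$,

$$\sum_i\chi_i^T\Pi_i(h_S)\chi_i=-2v^T(Dv+u)+\phi_M+\phi_S-\frac{N|w_m|_{R_m}^2}{h_M}-\frac{|w_s|_{R_s}^2}{h_S}.$$

Since $v$ and $u$ are linear in the $\chi_i$, the left side is at most $-\delta(|v|^2+|u|^2)$ for some constant $\delta>0$. By (6), the two fractions are at most $\bar\phi_M$ and $\bar\phi_S$. Hence

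$$-2v^T(Dv+u)\le-\delta\big(|v|^2+|u|^2\big)+\sum_{j=M,S}(\bar\phi_j-\phi_j),\qquad 0\le\phi_j\le c|v|^2. \tag{7}$$

**Step 2: one weighted estimate.** Fix $T>a$ and any $\rho\ge1$ such that $E\le\rho^2$ on $[a,T]$. Let $z=Kq$, and let $\mu$ be the smallest positive eigenvalue of $K$. Then $\mu\,q^TKq\le|z|^2\le cE$. By (4), P2 and P3,

$$\begin{aligned}
\frac{d}{dt}(z^TMv)&=v^TKMv+z^TC^Tv-|z|^2+z^T(f-u-Dv)\\
&\le c(1+|z|)|v|^2-\tfrac12|z|^2+\tfrac12|f-u-Dv|^2.
\end{aligned}$$

Thus $X=4\mu^{-1}z^TMv$ satisfies, on $[a,T]$,

$$|X|\le cE,\qquad \dot X+2E\le c\rho\big(|v|^2+|u|^2+|f|^2\big). \tag{8}$$

Let $\lambda=\varepsilon/\rho$ and $W=E+\lambda X$. Take $\varepsilon\in(0,1]$ small enough that $E/2\le W\le2E$. Combining (5), (7), (8) and $2v^Tf\le\frac\delta2|v|^2+\frac2\delta|f|^2$ gives

$$\begin{aligned}
\dot W+\lambda W&\le\dot E+\lambda(\dot X+2E)\\
&\le-\Big(\frac\delta2-c\varepsilon\Big)\big(|v|^2+|u|^2\big)+c|f|^2+\sum_j(\bar\phi_j-\phi_j).
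\end{aligned}$$

Multiply by $e^{\lambda(s-a)}$ and integrate over $s\in[a,t]$. By Fubini's theorem,

$$\int_a^te^{\lambda(s-a)}\bar\phi_j\,ds\le e^{\lambda h_j}\int_{a-h_j}^te^{\lambda(s-a)}\phi_j\,ds.$$

Since $e^{\lambda h_j}-1\le c\varepsilon$, the sum over $j$ contributes at most

$$cE_*+c\varepsilon\int_a^te^{\lambda(s-a)}|v|^2ds,\qquad E_*:=\max_{[a-h_S,\,a]}E.$$

Now fix $\varepsilon$ so small that the term containing $\delta/2$ absorbs both terms containing $c\varepsilon$. This choice does not depend on $\rho$, $T$ or the solution. The result is

$$E(t)\le cE_*e^{-\lambda(t-a)}+c\int_a^te^{-\lambda(t-s)}|f(s)|^2ds,\qquad a\le t\le T,\quad\lambda=\varepsilon/\rho. \tag{9}$$

**Step 3: the claims.** Apply (9) with $\rho^2=1+\max_{[a,T]}E$. It gives

$$\rho^2\le1+cE_*+c\|f\|_2^2\qquad\text{and}\qquad\rho^2\le1+cE_*+c\varepsilon^{-1}\|f\|_\infty^2\,\rho.$$

If either norm of $f$ is finite, then $\rho$ is bounded independently of $T$, and so $E$ is bounded. Together with (6), this proves Claim 2.

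In either case, a single $\rho$ now serves for all $T$, so (9) holds on $[a,\infty)$ with a fixed $\lambda>0$. If $f\in\mathcal L_2$, the right side of (9) tends to zero by dominated convergence. Claim 3 follows from (6), because $\tau_j-g_j$ is linear in the velocities and errors.

If $f=0$, then $E$ decays exponentially. Hence $v$ is integrable and $q$ is bounded, and (3) and (4) bound the controls and accelerations. This proves Claim 1.

Finally, in the situation of Claim 4, (6) gives $u=0$ on $[t'+h_S,t'']$, so (4) reduces to $f=Kq$. The blocks of $Kq$ sum to zero, and therefore $Nf_m+\sum_if_{si}=0$. ∎

Steps 2 and 3 use the protocol only through (7) and through (6), and in (6) any positive definite weights suffice.

**Remark 4.** Claim 3 in [1] speaks of all signals being bounded. As in the proof given there, this cannot include absolute positions. For a fixed $x\neq0$, the motion $q_m=\check q_{si}=x\log(1+t)$ is unbounded, yet by (4) and (6) it is produced by an $\mathcal L_2$ force. Accelerations cannot be included either, since an $\mathcal L_2$ force may be unbounded.

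**Remark 5.** The argument for Claim 2 in [1] shows that the functional decreases while $|\chi_i|$ is large. As $\chi_i$ does not contain $e_i$, this alone does not bound the functional. The term $X$ supplies the missing decay. Its coefficient is scaled by $1/\rho$ to absorb the Coriolis term $z^TC^Tv$.

### B. TOD protocol

**Definition 6.** Given weights $Q_i>0$, the TOD protocol selects as $i_k^*$ any index that maximizes $|\eta_i^k|_{Q_i}$, where $\eta^k=\hat q_s(s_{k-1})-q_s(s_k)$.

Let $r^k=q_s(s_k)-\hat q_s(s_k)$ be the error that remains after the $k$th selection. A slave may wait arbitrarily long under TOD. Nevertheless, the error is controlled by the recent motion alone.

**Lemma 7.** *Under TOD, for every $k\ge N-1$,*

$$|r^k|_Q\le\int_{s_{k-N+1}}^{s_k}|\dot q_s|_Q\,ds.$$

*Proof.* For $x=\mathrm{col}(x_1,\dots,x_N)$, let $\sigma_j(x)$ be the distance, in the norm $|\cdot|_Q$, from $x$ to the set of vectors with at most $j$ nonzero blocks. Being a distance to a set, $\sigma_j$ is 1-Lipschitz. It equals the norm of what remains of $x$ after erasing the $j$ blocks with the largest values $|x_i|_{Q_i}$.

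Put $\Delta^l=q_s(s_l)-q_s(s_{l-1})$. TOD produces $r^l$ by erasing a largest block of $-\eta^l=r^{l-1}+\Delta^l$. Therefore

$$\sigma_j(r^l)=\sigma_{j+1}(r^{l-1}+\Delta^l)\le\sigma_{j+1}(r^{l-1})+|\Delta^l|_Q.$$

Applying this $N-1$ times gives

$$|r^k|_Q=\sigma_0(r^k)\le\sigma_{N-1}(r^{k-N+1})+\sum_{l=k-N+2}^k|\Delta^l|_Q.$$

The first term on the right is zero, because $r^{k-N+1}$ has a zero block. The sum is at most the stated integral. ∎

The TOD criterion of [1] uses the matrices

$$\Omega_i=\begin{bmatrix}U_i-\frac1{N-1}Q_i&Q_i\\ *&Q_i-G_i\end{bmatrix},\qquad
\Sigma_i=\begin{bmatrix}\Pi_i(h_M)+\mathrm{diag}(0,h_MG_i,0,0)&L_i^T\\ *&-h_M^{-1}\mathrm{diag}_{j\ne i}(U_j)\end{bmatrix},$$

where $L_i=[\,\mathrm{col}_{j\ne i}(K_j^p)\;\;0\;\;0\;\;0\,]$. The gain in $L_i$ is printed with index $i$ in [1]. It is read here with index $j$, since it multiplies the error of slave $j$ in the derivation there.

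**Theorem 8.** *Consider (1) and (3) under P1–P3, Assumption 1 and the TOD protocol with weights $Q_i>0$. Claims 1–4 of Theorem 3 hold under either of the following conditions.*

- *(i) There are $R_m,R_{si},G_i,U_i>0$ with $\Omega_i<0$ and $\Sigma_i<0$ for all $i$.*
- *(ii) There is $R_m>0$ such that $\Pi_i(h_S)<0$ for all $i$, with $R_{si}=Q_i$.*

*In Claims 1–3, the errors $\eta^k$ may be added to the listed errors.*

Part (i) is [1, Theorem 8], and part (ii) is an addition.

*Proof.* For $t\ge a$ and $t\in[t_k,t_{k+1})$, write $w_s=p+r$, where $p=q_s(t)-q_s(s_k)$ and $r=r^k$. Lemma 7 and (2) give $|w_s|_Q\le\int_{t-h_S}^t|\dot q_s|_Q$. Hence (6) holds with $Q$ in place of $R_s$. Under (ii), the proof of Theorem 3 now applies unchanged.

Under (i), it remains to verify (7). The upper left block of $\Omega_i<0$ gives $U_i\le Q_i$. Testing $\Omega_i$ on the vectors $\mathrm{col}((N-1)x,x)$ gives $NQ_i+(N-1)^2U_i<G_i$. By (2), it follows that

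$$U\le Q,\qquad h_SQ\le h_MG. \tag{10}$$

Set

$$\phi_M=h_M\big(N|\dot q_m|_{R_m}^2+|\dot q_s|_{R_s}^2\big),\qquad\phi_S=h_S|\dot q_s|_Q^2,$$

$$\xi_i=\mathrm{col}\Big(\dot q_m,\ \dot q_{si},\ w_m,\ p_i,\ -\tfrac1{N-1}\mathrm{col}_{j\ne i}(r_j)\Big).$$

Each block $r_j$ occurs in exactly $N-1$ of the vectors $\xi_i$, so

$$\sum_i\xi_i^T\Sigma_i\xi_i=-2v^T(Dv+u)+\phi_M+h_M|\dot q_s|_G^2-\frac{N|w_m|_{R_m}^2+|p|_{R_s}^2}{h_M}-\frac{|r|_U^2}{(N-1)h_M}.$$

The left side is at most $-\delta(|v|^2+|u|^2)$ for some $\delta>0$, as in Step 1. On the right side, $h_M|\dot q_s|_G^2\ge\phi_S$ by (10). The first fraction is at most $\bar\phi_M$, because $w_m$ and $p$ are increments over $[s_k,t]\subset[t-h_M,t]$.

The interval in Lemma 7 lies in $[t-h_S,t]$ and has length at most $(N-1)h_M$. Hence (10) and the Cauchy–Schwarz inequality give

$$\frac{|r|_U^2}{(N-1)h_M}\le\int_{t-h_S}^t|\dot q_s|_Q^2=\bar\phi_S.$$

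This proves (7), and Steps 2 and 3 yield the four claims. The assertion about $\eta^k$ follows from $-\eta^k=r^{k-1}+\Delta^k$ and Lemma 7. ∎

## IV. Numerical Studies

Take $K_i^p=k_pI$ and $K_i^d=k_dI$, and choose $R_m=R_{si}=Q_i=k_pI$. By Schur complements, $\Pi_i(h_S)<0$ is equivalent to $k_p(h_M+h_S)<2k_d$, that is,

$$(N+1)\,MATI+2\,MAD<2k_d/k_p. \tag{11}$$

By Theorem 3 and Theorem 8(ii), condition (11) suffices both for RR and for TOD with equal weights. Table I evaluates it for the gains $k_p=k_d=20$ used in [1].

**Table I.** Upper limits on $MATI$, in seconds. A dash means that [1] reports no admissible value.

| $N$ | $MAD$ | RR, from [1] | TOD, from [1] | RR and TOD, from (11) |
|---|---|---|---|---|
| 2 | 0 | 0.6666 | 0.4531 | 2/3 |
| 2 | 0.2 | 0.5333 | 0.2431 | 8/15 |
| 2 | 0.5 | 0.3333 | – | 1/3 |
| 3 | 0 | 0.5 | 0.2411 | 1/2 |
| 3 | 0.2 | 0.4 | 0.0411 | 2/5 |
| 3 | 0.5 | 0.25 | – | 1/4 |

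In these examples, TOD is certified on the whole range that [1] certifies for RR. All of these conditions are only sufficient, so the table does not compare the true stability limits of the two protocols.

## V. Conclusion

The RR and TOD stability criteria of [1] have been proved under the original LMIs, for the controller (3) that includes the formation offsets. Lemma 7 reduces TOD to a finite-window bound, after which both protocols are handled by the single estimate (9). The same argument gives exponential convergence in free motion, at a rate depending on the initial data, and bounded position errors under bounded forces. It also shows that the RR LMIs certify TOD with the weights $Q_i=R_{si}$.
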